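\documentclass[11pt]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\agg}{agg}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\inter}{int}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Res}{\mathcal{R}}
\allowdisplaybreaks

\title{Meta-Learning Linear Quadratic Regulators Without Model Similarity:\\
Model-free MAML with the Optimal Heterogeneity Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{toso2024} proved that model-agnostic meta-learning (MAML), applied to linear quadratic regulator (LQR) tasks with nearby matrices, finds a controller that is near-optimal for every task up to a heterogeneity bias. We replace their bias by the smallest one possible for the given tasks, and we drop the assumption that the matrices are close. Let $\sigma_\star$ be the least worst-task optimality gap of a common controller. Let $s$ be the product of lower bounds on the eigenvalues of the state costs and of the initial covariance. If $\sigma_\star\le s/10^4$, a warm-started and reweighted MAML iteration keeps all tasks stable and converges to the optimal bias at a universal linear rate. In the model-free setting, accuracy $\epsilon'$ takes $O(\log(1/\epsilon'))$ cost queries per task, where earlier MAML-LQR bounds are polynomial in $1/\epsilon'$. The threshold is sharp up to its constant: once $\sigma_\star$ may reach $17s$, approximating it within any fixed factor is NP-hard. We also prove convergence to the exact minimizer of the usual average MAML objective, and a guarantee for unseen tasks.
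\end{abstract}

\section{Introduction}

Meta-learning uses a collection of training tasks to find a policy that can be tuned cheaply to a new task. In MAML \citep{finn2017}, the tuning is one policy gradient (PG) step, and training minimizes the cost incurred after that step. The LQR problem is a natural place to ask what this achieves. A single LQR task is well understood, since its cost is gradient dominated \citep{fazel2018}. With several tasks this property can be lost, and every iterate has to stabilize several systems at once.

\citet{molybog2021} studied the MAML landscape for the LQR problem, and \citet{musavi2023} proved convergence to stationary points. The result we improve is due to \citet[Theorems 3 and 4]{toso2024}. For tasks with nearby matrices, their model-free algorithm returns a controller $K_N$ such that
\begin{align}\label{eq:source}
J^{(i)}(K_N)-J^{(i)}(K_i^\star)\le \epsilon'+\frac{240\,n_u^3\,\bar f^{\,2}}{\lambda_i}\qquad\text{for every task } i.
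\end{align}
Here $n_u$ is the number of inputs and $\lambda_i$ is a gradient domination constant. The quantity $\bar f$ bounds the differences between task gradients on a sub-level set, in terms of the distances between the matrices. The theorem asks for order $(\epsilon')^{-4}$ cost queries per task and iteration. \citet{zhan2025} obtain the same kind of bias with order $(\epsilon')^{-2}$ queries and an inner step-size that shrinks with the accuracy. \citet{pan2025} give a Hessian-free method with a local guarantee.

More is known when there is no adaptation step. \citet{stamouli2025} replace $\bar f$ by a much smaller closed-loop bound on the gradient differences. \citet{fujinami2025} and \citet{lee2026} prove convergence to the minimizer of the average cost when the dynamics are close enough. All of these optimality guarantees assume that the tasks have similar matrices or similar gradients, and none shows that the resulting gap on the worst task is the best possible.

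For a given collection of tasks, the best bias that a statement like \eqref{eq:source} can offer uniformly in $i$ is
\begin{align}\label{eq:sigma}
\sigma_\star:=\min_K\max_i\big\{J^{(i)}(K)-J^{(i)}(K_i^\star)\big\}.
\end{align}
This number can be zero for systems that are far apart. We ask whether MAML can attain it if we assume only that it is small. The answer depends on a single scale $s$, defined in \eqref{eq:s}, which does not involve the dynamics, the input costs, the dimensions or the number of tasks.

\medskip\noindent\textbf{Contributions:}
\begin{itemize}
\item If $\sigma_\star\le s/10^4$, we obtain \eqref{eq:source} with bias $\sigma_\star$ when there is no adaptation step. With an adaptation step we obtain the optimal post-adaptation bias, which is at most $\sigma_\star$ (Theorems \ref{thm:mb} and \ref{thm:mf}). After a warm start whose query count is independent of $\epsilon'$, the model-free method makes $O(n_xn_u\log(s/\epsilon'))$ queries per task, with a universal constant. To our knowledge, this is the first instance-optimal bias guarantee for multi-task or meta-learned LQR.
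\item The condition on $\sigma_\star$ cannot be relaxed by more than a constant factor unless P${}={}$NP. A constant-factor approximation is available up to $s/25$, and none is at $17s$, even when a common stabilizing controller is supplied (Theorem \ref{thm:hard}).
\item From our warm start, the unmodified update of \citet{toso2024} converges to the exact MAML optimum, under a condition that again allows distant models (Corollary \ref{cor:mean}). The worst-task guarantee extends to an unseen task with probability at least $1-(n_xn_u+1)/(M+1)$, where $M$ is the number of training tasks (Corollary \ref{cor:unseen}).
\end{itemize}

The new ingredient is geometric. Every LQR cost, before and after adaptation, is strongly convex with a universal condition number, in a task-specific norm, on an ellipsoid that contains all controllers with gap at most $s/2000$ (Lemmas \ref{lem:gap} and \ref{lem:convex}). The ellipsoids of different tasks can have unrelated shapes, but their intersection is convex.

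The other ideas have earlier sources. Worst-task MAML was proposed by \citet{collins2020}, and \citet{preiss2021} describe families of LQR tasks through achievable suboptimality. Our ellipsoid is modeled on the Dikin ellipsoid of self-concordant analysis, and our update is the minimax gradient method \citep[Sections 4.1 and 2.3]{nesterov2004}. It uses one quadratic majorant per task, in the spirit of \citet{auslender2010}. Finite-difference Hessian-vector products were used for MAML by \citet{fallah2020}. Logarithmic query complexity for a single LQR task is due to \citet{mohammadi2021}.

\section{MAML for the LQR Problem}

Task $i\in[M]$ is a tuple $(A^{(i)},B^{(i)},Q^{(i)},R^{(i)})$ with $Q^{(i)}\succeq q_xI$ and $R^{(i)}\succeq q_uI$, where $q_x,q_u>0$. A gain $K\in\mathbb R^{n_u\times n_x}$ has cost
\[
J^{(i)}(K)=\mathbb E\sum_{t\ge0}x_t^\top\big(Q^{(i)}+K^\top R^{(i)}K\big)x_t,\qquad x_{t+1}=(A^{(i)}-B^{(i)}K)x_t,
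\]
where $\Sigma_0:=\mathbb E[x_0x_0^\top]\succeq\mu I$ and $\mu>0$. The cost is finite exactly when $K$ stabilizes the task. We set
\begin{align}\label{eq:s}
s:=\mu q_x,\qquad d:=n_xn_u .
\end{align}
Let $K_i^\star$ be the optimal gain of task $i$. For an inner step-size $\eta_l\ge0$, the gaps before and after adaptation are
\[
g_i(K):=J^{(i)}(K)-J^{(i)}(K_i^\star),\qquad f_i(K):=g_i\big(K-\eta_l\nabla J^{(i)}(K)\big).
\]
We minimize $\Phi(K):=\agg_i f_i(K)$, where $\agg$ is either the maximum or the mean over $[M]$. The maximum is the post-adaptation bias. The mean equals the objective $J_{\mathrm{ML}}$ of \citet{toso2024} minus a constant.

\begin{definition}[Admissible controllers]
The set $\D$ consists of the gains that stabilize all tasks and satisfy $f_i(K)\ge g_i(K)/2$ for all $i$. We write $\Phi_\star:=\inf_{K\in\D}\Phi(K)$.
\end{definition}

\begin{remark}
Gradients are unbounded near the stability boundary, so an inner step taken there can be very long and land near $K_i^\star$ by accident. The set $\D$ excludes such points. It excludes no common stabilizing gain when $\eta_l=0$. It also contains any intersection of task sub-level sets, provided $\eta_l\le1/(6\bar L)$ and $\bar L$ bounds the Hessian of each task on its own sub-level set. Indeed, smoothness then gives $\|\nabla J^{(i)}\|_F^2\le2\bar Lg_i$ and $f_i\ge g_i-\frac32\eta_l\|\nabla J^{(i)}\|_F^2\ge g_i/2$. The analysis of \citet{toso2024} takes place on such an intersection, with a step-size condition of this kind.
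\end{remark}

\begin{assumption}\label{as:init}
For each task $i$, a gain $K^{(i)}_{\mathrm{init}}$ that stabilizes that task is known.
\end{assumption}
These gains may differ, so no common stabilizing controller has to be supplied.

\subsection{Model-based LQR}

Let $P_i$ be the Riccati solution of task $i$, and let $\Sigma_i=\mathbb E\sum_tx_tx_t^\top$ under $K_i^\star$. Define
\[
\bar R_i:=R^{(i)}+B^{(i)\top}P_iB^{(i)},\qquad \G_i[X]:=\bar R_iX\Sigma_i,\qquad \|X\|_i^2:=\langle X,\G_i[X]\rangle .
\]
The operator $\G_i\succeq\mu q_uI$ is the Gauss--Newton metric of \citet{fazel2018} at the optimum, and $\nabla^2J^{(i)}(K_i^\star)=2\G_i$. Throughout the paper,
\[
0\le\eta_l\le\frac1{8L},\qquad L:=\max_i\|\nabla^2J^{(i)}(K_i^\star)\| .
\]
We work with the ellipsoids $\B_i:=\{K:\|K-K_i^\star\|_i\le\sqrt s/42\}$ and their intersection $\B:=\bigcap_i\B_i$.

\begin{lemma}[Gap and distance]\label{lem:gap}
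Let $t=\|K-K_i^\star\|_i$.
\begin{enumerate}
\item[(i)] If $t<\sqrt s/2$, then $K$ stabilizes task $i$ and $\sqrt{g_i(K)}\le t/(1-2t/\sqrt s)$. If $K\in\B_i$, then $0.89\,t^2\le g_i(K)\le1.11\,t^2$.
\item[(ii)] If $K$ stabilizes task $i$ and $\gamma=g_i(K)/s$, then $\big(1-2\sqrt{\gamma(1+\gamma)}\big)\,t\le\sqrt{g_i(K)}$. In particular, $g_i(K)\le s/2000$ implies $K\in\inter\B_i$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Universal convexity]\label{lem:convex}
For every $K\in\B_i$,
\[
\tfrac12g_i(K)\le f_i(K)\le g_i(K),\qquad \tfrac34\G_i\preceq\nabla^2f_i(K)\preceq4\G_i .
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:geometry}. They suggest the following method. Take positive definite operators $\M_i$ and estimates $\tilde K_i$ of the optimal gains, and start from
\begin{align}\label{eq:init}
K_0=\argmin_K\max_i\ \langle K-\tilde K_i,\M_i[K-\tilde K_i]\rangle .
\end{align}
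Given estimates $v_i$ of $f_i(K_n)$ and $D_i$ of $\nabla f_i(K_n)$, let $K_{n+1}$ minimize
\begin{align}\label{eq:update}
m_n(K):=\agg_i\Big\{v_i+\langle D_i,K-K_n\rangle+\tfrac12\langle K-K_n,\M_i[K-K_n]\rangle\Big\}.
\end{align}
Both problems are unconstrained and convex, and solving them takes no cost queries. The optimality condition for \eqref{eq:update} reads $K_{n+1}=K_n-(\sum_iw_i\M_i)^{-1}[\sum_iw_iD_i]$ for a probability vector $w$. Thus it is a MAML step with task weights and a preconditioner. For the mean, exact data and $\M_i=I/\eta$, it is the update $K_{n+1}=K_n-\eta\nabla J_{\mathrm{ML}}(K_n)$ of \citet{toso2024}.

\begin{algorithm}[ht]
\caption{Reweighted \texttt{MAML-LQR} \textbf{(Model-based)}}\label{alg:mb}
\begin{algorithmic}[1]
\State Set $\tilde K_i=K_i^\star$ and $\M_i=4\G_i$, and compute $K_0$ from \eqref{eq:init}
\For{$n=0,\dots,N-1$}
\State For each $i$, set $\bar K_i=K_n-\eta_l\nabla J^{(i)}(K_n)$ and $v_i=g_i(\bar K_i)$
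\State For each $i$, set $D_i=(I-\eta_l\nabla^2J^{(i)}(K_n))[\nabla J^{(i)}(\bar K_i)]$
\State Let $K_{n+1}$ minimize \eqref{eq:update}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Task Heterogeneity}

We measure heterogeneity by $\sigma_\star$. To see how this differs from closeness of models, take the scalar tasks $(A,B,Q,R)=(1,b,1,1-b)$ with $b\in(0,1)$. The Riccati solution is $1/b$ and the optimal gain is $1$ for every $b$. Hence $\sigma_\star=0$ for any finite collection of them, although the actuator gains may differ by an arbitrary factor. The bias in \eqref{eq:source} does not vanish on this family.

For comparison, we also treat the setting of \citet{toso2024}. There the matrices $A,B,Q,R$ of any two tasks differ in spectral norm by at most $\epsilon_1,\epsilon_2,\epsilon_3,\epsilon_4$, respectively. With $p:=\max_i\|P_i\|$ and $J_\star:=\max_iJ^{(i)}(K_i^\star)\ge s$, put
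\[
h:=h_d+h_c,\qquad h_d:=p\Big(\frac{\epsilon_1}{q_x}+\frac{\epsilon_2}{\sqrt{q_xq_u}}\Big),\qquad h_c:=\frac{\epsilon_3}{q_x}+\frac{\epsilon_4}{q_u}.
\]

\begin{lemma}[Transfer between nearby tasks]\label{lem:transfer}
Let $h\le1/100$, $j\in[M]$ and $g_j(K)\le s/100$. Then every task $i$ within these distances of task $j$, whether or not it is a training task, satisfies
$\sqrt{g_i(K)}\le1.1\sqrt{g_j(K)}+5h\sqrt{J_\star}$.
In particular, $\sigma_\star\le25h^2J_\star$.
\end{lemma}

This is a perturbation bound of the certainty-equivalence type \citep{mania2019,simchowitz2020}. It is proved in Appendix \ref{app:transfer} and is needed only in case (c) below.

\begin{assumption}\label{as:het}
One of the following holds, and it determines a constant $\beta$.
\begin{enumerate}
\item[(a)] $\agg$ is the maximum and $\sigma_\star\le s/10^4$. Then $\beta:=1$.
\item[(b)] $\agg$ is the mean and $\sigma_\star\le s/(10^4M)$. Then $\beta:=1/M$.
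\item[(c)] $\agg$ is the mean and $h^2J_\star\le s/10^6$. Then $\beta:=1/4$.
\end{enumerate}
\end{assumption}
Case (a) is our main setting. None of the three conditions depends on the initial controllers.

\subsection{Model-free LQR}

As in \citet{toso2024}, the learner now only has an oracle for the values $J^{(i)}(K)$. Fix a radius $r>0$. We allow each answer $\hat J(K)$ to have an error of at most $r^3$. With the standard basis $E_1,\dots,E_d$ of $\mathbb R^{n_u\times n_x}$, define
\[
\widehat\nabla J(K):=\sum_{a=1}^d\frac{\hat J(K+rE_a)-\hat J(K-rE_a)}{2r}E_a,\qquad
\widehat\nabla^2J(K)[X]:=\frac{\widehat\nabla J(K+rX)-\widehat\nabla J(K-rX)}{2r}.
\]
These use $2d$ and $4d$ queries. For the warm start, let $\Delta_0:=s+\max_ig_i(K^{(i)}_{\mathrm{init}})$, let $\bar L$ bound $\|\nabla^2J^{(i)}\|$ on $\{g_i\le\Delta_0\}$ for all $i$, and set
\[
\lambda:=\min_i\frac{4\mu^2q_u}{\|\Sigma_i\|},\qquad N_0:=\Big\lceil\frac{2\bar L}{\lambda}\log\frac{2\cdot10^7\Delta_0}{s}\Big\rceil .
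\]

\begin{algorithm}[ht]
\caption{Reweighted \texttt{MAML-LQR} \textbf{(Model-free)}}\label{alg:mf}
\begin{algorithmic}[1]
\For{each task $i$}
\State From $K=K^{(i)}_{\mathrm{init}}$, repeat $K\gets K-\widehat\nabla J^{(i)}(K)/\bar L$ for $N_0$ steps\label{l:pg}
\State Let $\M_i$ be $\frac94$ times the symmetric part of the linear map $E_a\mapsto\widehat\nabla^2J^{(i)}(K)[E_a]$\label{l:hess}
\State Repeat $K\gets K-\M_i^{-1}[\widehat\nabla J^{(i)}(K)]$ for $N$ steps, set $\tilde K_i=K$ and store $\hat J^{(i)}(\tilde K_i)$\label{l:refine}
\EndFor
\State Compute $K_0$ from \eqref{eq:init}
\For{$n=0,\dots,N-1$}
\State For each $i$, set $\bar K_i=K_n-\eta_l\widehat\nabla J^{(i)}(K_n)$ and $v_i=\hat J^{(i)}(\bar K_i)-\hat J^{(i)}(\tilde K_i)$
\State For each $i$, set $X_i=\widehat\nabla J^{(i)}(\bar K_i)$ and $D_i=X_i-\eta_l\widehat\nabla^2J^{(i)}(K_n)[X_i]$
\State Let $K_{n+1}$ minimize \eqref{eq:update}
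\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

We first show that the iterates stay stabilizing, then bound their gaps, and finally show that the threshold on $\sigma_\star$ has the right order.

\subsection{Stability Analysis}

One statement serves both algorithms. Call the data \emph{$\xi$-accurate} if, whenever $K_n\in\B$,
\[
\big|v_i-f_i(K_n)+\langle D_i-\nabla f_i(K_n),K-K_n\rangle\big|\le\xi\qquad\text{for all } i \text{ and all } K\in\B_i .
\]

\begin{theorem}[Stability]\label{thm:stab}
Let Assumption \ref{as:het} hold. Suppose that $\max_ig_i(K_0)\le\beta s/5000$ and $4\G_i\preceq\M_i\preceq\kappa\G_i$ for all $i$. Put $\theta:=3/(4\kappa)$, and suppose that the data are $\xi$-accurate with $4\xi/\theta\le\beta s/10^5$. Then all iterates of \eqref{eq:update} lie in $\B$. In particular, $K_n$ and $K_n-\eta_l\nabla J^{(i)}(K_n)$ stabilize task $i$ for all $i$ and $n$.
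\end{theorem}

No projection onto $\B$ is needed. Up to the error $\xi$, the model $m_n$ dominates $\Phi$ on $\B$, and $\Phi$ is too large on the boundary of $\B$ for a step to cross it. The proof is in Appendix \ref{app:main}.

\subsection{Convergence Analysis}

\begin{theorem}[Model-based]\label{thm:mb}
Under Assumption \ref{as:het}, $\Phi$ has a unique minimizer $K_\star$ on $\D$. It lies in $\B$, and $\Phi_\star\le\sigma_\star$. Under the conditions of Theorem \ref{thm:stab},
\begin{align}\label{eq:rate}
\tfrac38\mu q_u\|K_N-K_\star\|_F^2\le\Phi(K_N)-\Phi_\star\le(1-\theta)^N\big(\Phi(K_0)-\Phi_\star\big)+\frac{2\xi}\theta .
\end{align}
Algorithm \ref{alg:mb} meets these conditions and achieves $\Phi(K_N)-\Phi_\star\le(13/16)^N s/5000$.
\end{theorem}

\begin{theorem}[Model-free]\label{thm:mf}
Let Assumptions \ref{as:init} and \ref{as:het} hold. There is $c_0>0$, depending only on the tasks and the warm-start data, with the following property. For $0<\epsilon'\le\beta s/10^5$, run Algorithm \ref{alg:mf} with $0<r\le c_0\epsilon'$ and $N=\lceil7\log(s/\epsilon')\rceil$. Then every queried gain stabilizes the task on which it is queried, every $K_n$ stabilizes all tasks, and $\Phi(K_N)\le\Phi_\star+\epsilon'$. The number of queries per task is at most
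\[
2dN_0+4d^2+12dN .
\]
In case (a), every task satisfies
\begin{align}\label{eq:main}
J^{(i)}\big(K_N-\eta_l\nabla J^{(i)}(K_N)\big)-J^{(i)}(K_i^\star)\ \le\ \epsilon'+\min_{K\in\D}\max_jf_j(K)\ \le\ \epsilon'+\sigma_\star ,
\end{align}
and the gap before adaptation is at most $2\epsilon'+2\sigma_\star$.
\end{theorem}

The proofs are in Appendices \ref{app:main} and \ref{app:mf}. For $\eta_l=0$, inequality \eqref{eq:main} is \eqref{eq:source} with bias $\sigma_\star$, which no controller can improve. For $\eta_l>0$, no admissible controller has a smaller post-adaptation bias. The guarantee is deterministic, and the conditioning of the tasks enters the query count only through $N_0$.

For the mean, $K_\star$ is the MAML optimum $K^\star_{\mathrm{ML}}$ over $\D$. \citet{toso2024} place $K_N$ and $K^\star_{\mathrm{ML}}$ within a heterogeneity bias of each other. We show that their distance tends to zero.

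\begin{corollary}[Average objective]\label{cor:mean}
In case (b) or (c), let $\max_ig_i(K_0)\le\beta s/5000$ and $0<\eta\le1/(2L)$. Then $K_{n+1}=K_n-\eta\nabla J_{\mathrm{ML}}(K_n)$ converges to $K^\star_{\mathrm{ML}}$, and \eqref{eq:rate} holds with $\theta=\frac34\eta\mu q_u$ and $\xi=0$. In case (c), any $K\in\D$ with $\Phi(K)\le\Phi_\star+\epsilon'$ and $0\le\epsilon'\le s/10^5$ satisfies
\begin{align}\label{eq:param}
J^{(i)}(K)-J^{(i)}(K_i^\star)\le5\epsilon'+171\,h^2J_\star
\end{align}
on every task within the distances $\epsilon_1,\dots,\epsilon_4$ of all training tasks.
\end{corollary}

The bias in \eqref{eq:param} has degree three in the optimal cost. The bias in \eqref{eq:source} contains $n_u^3$ and the sixth power of the largest cost on the initial sub-level set. Unseen tasks can also be handled without closeness of models.

\begin{corollary}[Unseen tasks]\label{cor:unseen}
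Draw the $M$ training tasks and a test task $M+1$ independently from one distribution. Suppose that the bounds involving $q_x$, $q_u$ and $\eta_l$ hold almost surely, and that some fixed gain has gap at most $s/10^4$ almost surely. Let $K_\star$ and $\Phi_\star$ refer to the training tasks in case (a). With probability at least $1-\frac{d+1}{M+1}$ over all draws, $K_\star$ stabilizes the test task and $f_{M+1}(K_\star)\le\Phi_\star$.
\end{corollary}

Given Lemma \ref{lem:convex}, this is the scenario argument of \citet{calafiore2005}. Both corollaries are proved in Appendix \ref{app:cor}.

\subsection{Threshold Analysis}

\begin{theorem}[Sharpness of the threshold]\label{thm:hard}
\leavevmode
\begin{enumerate}
\item[(i)] If $\sigma_\star\le s/25$, the gain $K_0$ of Algorithm \ref{alg:mb} satisfies $\max_ig_i(K_0)\le28\sigma_\star$.
\item[(ii)] Fix an integer $\Gamma\ge17$. Given tasks with rational matrices and $Q^{(i)}=\Sigma_0=I$, so that $s=1$, and given a gain that stabilizes all of them, it is NP-hard to distinguish $\sigma_\star\le17s$ from $\sigma_\star>\Gamma s$.
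\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:hard}. Unless P${}={}$NP, no polynomial-time method can therefore guarantee a bounded bias under the sole condition $\sigma_\star\le17s$, even with full knowledge of the models. Encoding Boolean variables in small stability constraints goes back at least to \citet{blondel1997}; see \citet{ahmadi2026} for a recent use. The additional point here is that satisfiable instances have a gap bounded by a universal constant.

\section{Conclusions and Future Work}

The existence of a good common controller is enough for MAML to find the best one, and ``good'' means a gap below a universal multiple of $s$. In that range we obtain the optimal bias with logarithmically many cost queries. Above a larger multiple of $s$, the problem is NP-hard to approximate.

The results have three limits. The optimal bias uses a warm start and task weights, and we do not claim it for uniform weights from an arbitrary stabilizing gain. Assumption \ref{as:het}(a) holds whenever \eqref{eq:source} gives biases below $s/10^4$, but we have not shown that it follows from the hypotheses of \citet{toso2024} in every case. Finally, the query bound needs accurate expected costs and does not cover single noisy rollouts. Treating such rollouts, and finding the exact constant in the threshold, are open problems.

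\appendix
\section{Appendix}

We begin with standard facts and a resolvent inequality, which is where the scale $s$ comes from. The proofs then follow the order of the statements.

\medskip\noindent\textbf{Notation:} When one task is fixed, we drop its index. For a stabilizing $K$, put $F_K=A-BK$ and $\Res_K(z)=(zI-F_K)^{-1}$, and let
\[
P_K=Q+K^\top RK+F_K^\top P_KF_K,\qquad \Sigma_K=\Sigma_0+F_K\Sigma_KF_K^\top .
\]
The symbols $P,\Sigma,\Res$ without a subscript refer to $K^\star$. We write $\int$ for the average over $|z|=1$ and $\|Z\|_{L^2}^2=\int\|Z(z)\|_F^2$. Parseval's identity gives $\Sigma_K=\int\Res_K\Sigma_0\Res_K^*$.

\subsection{Auxiliary Lemmas}

We use the following facts from \citet{fazel2018} and \citet{bu2019}. The cost is real analytic on the open set of stabilizing gains, and its sub-level sets are compact. For stabilizing $K$ we have $P_K\succeq P$ and
\begin{align}\label{eq:facts}
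g(K)=\Tr\big((P_K-P)\Sigma_0\big)=\big\|\bar R^{1/2}(K-K^\star)\Sigma_K^{1/2}\big\|_F^2,\qquad \|\nabla J(K)\|_F^2\ge\lambda\,g(K).
\end{align}
By compactness, the minimum in \eqref{eq:sigma} is attained when it is finite, and we denote a minimizer by $K^\circ$. The first identity in \eqref{eq:facts} and $P\succeq q_xI$ give
\begin{align}\label{eq:PK}
P_K\preceq P+\frac{g(K)}{\mu}I\preceq\Big(1+\frac{g(K)}s\Big)P .
\end{align}

\begin{lemma}[Resolvent bound]\label{lem:res}
For every stabilizing $K$ and $|z|=1$,
\[
\big\|\Sigma_K^{-1/2}\Res_K(z)P_K^{-1/2}\big\|\le c:=\frac2{\sqrt s}.
\]
\end{lemma}
\begin{proof}
Let $w\in\mathbb C^{n_x}$ and $x=\Res_Kw$, so that $F_Kx=zx-w$. The Lyapunov equation for $P_K$ gives
\[
q_x\|x\|^2\le x^*P_Kx-(zx-w)^*P_K(zx-w)\le2\|x\|\,\|P_Kw\| .
\]
Thus $\|\Res_KP_K^{-1}\|\le2/q_x$. The same argument for $F_K^\top$, $\bar z$ and $\Sigma_K$ gives $\|\Res_K^*\Sigma_K^{-1}\|\le2/\mu$. The square of the norm in the statement is the spectral radius of $(\Res_K^*\Sigma_K^{-1})(\Res_KP_K^{-1})$, so it is at most $4/(\mu q_x)$.
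\end{proof}

\subsection{Proofs of Lemmas \ref{lem:gap} and \ref{lem:convex}}\label{app:geometry}

Write $X=K-K^\star$ and $Y=\G^{1/2}[X]=\bar R^{1/2}X\Sigma^{1/2}$, so that $t=\|Y\|_F$. Let $\varphi(Y):=g(K)$.

\medskip\noindent\textbf{Expansion of the gap.} Define
\[
U(z):=-\Sigma^{-1/2}\Res(z)B\bar R^{-1/2},\qquad V(z):=\Sigma^{-1/2}\Res(z)\Sigma_0^{1/2}.
\]
Since $\|P^{1/2}B\bar R^{-1/2}\|\le1$, Lemma \ref{lem:res} gives $\|U(z)\|\le c$. Also $\int VV^*=I$, so $\|YV\|_{L^2}=\|Y\|_F$. For $\alpha\in[0,1]$,
\[
zI-F_{K^\star+\alpha X}=\Res^{-1}\Sigma^{1/2}(I-\alpha UY)\Sigma^{-1/2}.
\]
If $ct<1$, this matrix is invertible for all $\alpha\in[0,1]$ and $|z|=1$. No eigenvalue crosses the unit circle as $\alpha$ increases, so $K$ is stabilizing. By \eqref{eq:facts} and Parseval's identity,
\begin{align}\label{eq:series}
\varphi(Y)=\big\|\bar R^{1/2}X\Res_K\Sigma_0^{1/2}\big\|_{L^2}^2=\Big\|\sum_{k\ge0}Y(UY)^kV\Big\|_{L^2}^2 .
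\end{align}
The $k$th term comes from a multilinear map that satisfies
\[
\|Y_0UY_1\cdots UY_kV\|_{L^2}\le c^k\prod_{j=0}^k\|Y_j\|_F .
\]
Summing these bounds gives $\sqrt{g(K)}\le t/(1-ct)$.

Now expand the square in \eqref{eq:series}. The quadratic part is $\|Y\|_F^2$, and we write $\varphi(Y)=\|Y\|_F^2+\rho(Y)$. The part of degree $k+2$ is a sum of $k+1$ inner products, so it is the diagonal of a real multilinear form of norm at most $(k+1)c^k$. Differentiating term by term, the $j$th derivative of $\rho$ has multilinear norm at most $\psi^{(j)}(t)$, where $\psi(t):=\sum_{k\ge1}(k+1)c^kt^{k+2}$. With $\tau=ct$,
\[
\frac{\psi}{t^2}=\frac1{(1-\tau)^2}-1,\quad
\frac{\psi'}t=\frac2{(1-\tau)^3}-2,\quad
\psi''=\frac{2+4\tau}{(1-\tau)^4}-2,\quad
t\psi'''=\frac{12\tau(1+\tau)}{(1-\tau)^5}.
\]
For $t\le\sqrt s/40$ we have $\tau\le1/20$, and therefore
\begin{align}\label{eq:rho}
|\rho|\le0.11\,t^2,\qquad\|\nabla\rho\|_F\le t/3,\qquad\|\nabla^2\rho\|\le0.71,\qquad t\,\|\nabla^3\rho\|\le0.82 .
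\end{align}
This proves Lemma \ref{lem:gap}(i).

\medskip\noindent\textbf{Proof of Lemma \ref{lem:gap}(ii).} Let $Z=\bar R^{1/2}X\Res\Sigma_0^{1/2}$, so that $\|Z\|_{L^2}=t$. The identity $\Res=\Res_K+\Res_KBX\Res$ gives
\[
Z=\bar R^{1/2}X\Res_K\Sigma_0^{1/2}+\big(\bar R^{1/2}X\Res_KB\bar R^{-1/2}\big)Z .
\]
The first term has $L^2$ norm $\sqrt{g(K)}$. By \eqref{eq:facts}, Lemma \ref{lem:res} and \eqref{eq:PK}, the factor in parentheses has norm at most
\[
\|\bar R^{1/2}X\Sigma_K^{1/2}\|\,\|\Sigma_K^{-1/2}\Res_KP_K^{-1/2}\|\,\|P_K^{1/2}B\bar R^{-1/2}\|
\le\sqrt{g(K)}\,c\,\sqrt{1+\gamma}=2\sqrt{\gamma(1+\gamma)} .
\]
The triangle inequality proves the claim. For $\gamma\le1/2000$ it gives $t\le0.0235\sqrt s<\sqrt s/42$.\qed

\medskip\noindent\textbf{Proof of Lemma \ref{lem:convex}.} Put $\Lambda=\eta_l\G$, so that $0\preceq\Lambda\preceq I/16$. In the variable $Y$, the inner step is
\[
Y^+=Y-\Lambda\nabla\varphi(Y)=(I-2\Lambda)Y-\Lambda\nabla\rho(Y).
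\]
For $t\le\sqrt s/42$, \eqref{eq:rho} gives $\|Y^+\|_F\le\frac{49}{48}t<\sqrt s/40$. So \eqref{eq:rho} applies along the segment from $Y$ to $Y^+$, and the eigenvalues of $\nabla^2\varphi$ lie in $[1.29,2.71]$ there. Let $a=\langle\nabla\varphi(Y),\Lambda\nabla\varphi(Y)\rangle$. Taylor's theorem and $\Lambda^2\preceq\Lambda/16$ give
\[
\varphi(Y)-a\le\varphi(Y^+)\le\varphi(Y)-a+\tfrac{2.71}{32}a\le\varphi(Y).
\]
Moreover $a\le\frac1{16}(\frac73t)^2\le\varphi(Y)/2$, because $\varphi(Y)\ge0.89t^2$. Hence $g/2\le f\le g$.

With $T=I-\Lambda\nabla^2\varphi(Y)$, the Hessian of $Y\mapsto\varphi(Y^+)$ is
\[
T^\top\nabla^2\varphi(Y^+)\,T-\nabla^3\rho(Y)\big[\Lambda\nabla\varphi(Y^+),\cdot,\cdot\big].
\]
We have $\|T-I\|\le0.17$, and the second term has norm at most $0.82\cdot\frac1{16}\cdot\frac73\cdot\frac{49}{48}<0.13$. The eigenvalues therefore lie between $1.29(0.83)^2-0.13>\frac34$ and $2.71(1.17)^2+0.13<4$. Returning to the variable $K$ completes the proof.\qed

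\subsection{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

For random sequences $y=(x_t,u_t)_{t\ge0}$, let $|y|_k^2=\mathbb E\sum_t(x_t^\top Q^{(k)}x_t+u_t^\top R^{(k)}u_t)$, with inner product $(\cdot,\cdot)_k$. Then
\begin{align}\label{eq:costs}
\big|(y,y')_i-(y,y')_j\big|\le h_c\,|y|_j\,|y'|_j .
\end{align}
Let $\mathcal Z_k$ be the space of finite-norm trajectories of system $k$ that start at zero. The optimal trajectory $y_k^\star$ has least norm among the trajectories with its initial state, so it is orthogonal to $\mathcal Z_k$ in $(\cdot,\cdot)_k$.

Let $W$ map a disturbance $w$ to the trajectory of $x_{t+1}=A^{(j)}x_t+B^{(j)}u_t+w_t$ with $u_t=-Kx_t$ and $x_0=0$. Let $P_K$ refer to task $j$. The stage cost along $Ww$ equals $x_t^\top P_Kx_t-(x_{t+1}-w_t)^\top P_K(x_{t+1}-w_t)$. Summing over $t$ gives $|Ww|_j^2\le2\|P_K\|\,\|x\|\,\|w\|$, where sequences carry the mean-square $\ell^2$ norm. Hence $|Ww|_j\le2\|P_K\|\,\|w\|/\sqrt{q_x}$, and $\|P_K\|\le1.01p$ by \eqref{eq:PK}.

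Put $(\Delta y)_t=(A^{(i)}-A^{(j)})x_t+(B^{(i)}-B^{(j)})u_t$. Then $W\Delta$ has norm at most $\delta:=2.02h_d<1$ with respect to $|\cdot|_j$. Let $y_j$ be the trajectory of $K$ on task $j$. The sequence $y_i:=(I-W\Delta)^{-1}y_j$ solves the closed-loop equations of task $i$ with the same initial state, and $|y_i|_j\le|y_j|_j/(1-\delta)$. So $K$ has finite cost on task $i$ and stabilizes it.

Let $e=y_i-y_i^\star\in\mathcal Z_i$ and $e'=e-W\Delta e\in\mathcal Z_j$. By orthogonality,
\[
g_i(K)=|e|_i^2=(y_i,e)_i,\qquad (y_j,e')_j=(y_j-y_j^\star,e')_j\le(1+\delta)\sqrt{g_j(K)}\,|e|_j .
\]
Also $(y_i,e)_j=(y_j,e')_j+(y_j,W\Delta e)_j+(W\Delta y_i,e)_j$. Together with \eqref{eq:costs}, this gives
\[
g_i(K)\le\Big((1+\delta)\sqrt{g_j(K)}+\frac{2\delta+h_c}{1-\delta}\,|y_j|_j\Big)|e|_j .
\]
Finally, $|e|_j^2\le g_i(K)/(1-h_c)$, $|y_j|_j^2\le1.01J_\star$, $2\delta+h_c\le4.04h$ and $h\le1/100$. These yield the stated constants. The bound on $\sigma_\star$ follows by taking $K=K_j^\star$.\qed

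\subsection{Proofs of Theorems \ref{thm:stab} and \ref{thm:mb}}\label{app:main}

\noindent\textbf{The barrier.} We claim that in all three cases
\begin{align}\label{eq:barrier}
\sigma_\star\le\frac{\beta s}{10^4},\qquad \Phi(K)\ge\frac{\beta s}{4000}\quad\text{for all }K\in\D\setminus\inter\B .
\end{align}
For such a $K$, Lemma \ref{lem:gap}(ii) gives a task with $g_i(K)>s/2000$, and so $f_i(K)>s/4000$. Since all $f_j$ are nonnegative, this settles (a) and (b). In case (c) we have $h\le10^{-3}$, and Lemma \ref{lem:transfer} gives $\sigma_\star\le s/40000$. If some task had $g_j(K)\le s/8000$, the same lemma would give $g_i(K)\le(0.0174)^2s<s/2000$. Hence $f_j(K)>s/16000$ for every $j$, as required.

\medskip\noindent\textbf{The minimizer.} By Lemmas \ref{lem:gap} and \ref{lem:convex}, $K^\circ\in\B\subseteq\D$ and $\Phi(K^\circ)\le\sigma_\star$. Each $f_i$, and hence $\Phi$, is $\frac34\mu q_u$-strongly convex on the compact convex set $\B$. So $\Phi$ has a unique minimizer $K_\star$ on $\B$, and the first inequality of \eqref{eq:rate} holds at every point of $\B$. By \eqref{eq:barrier}, $K_\star$ is also the unique minimizer on $\D$.

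\medskip\noindent\textbf{Stability.} We prove by induction that $K_n\in\B$ and that \eqref{eq:rate} holds at step $n$. For $n=0$ this follows from Lemma \ref{lem:gap}(ii), and Lemma \ref{lem:convex} gives $\Phi(K_0)\le\beta s/5000$. Assume it at step $n$. Then
\[
\Phi(K_n)+2\xi\le\Phi(K_0)+\frac{4\xi}\theta<\frac{\beta s}{4000}.
\]
The map $\agg$ is monotone and convex, and it commutes with adding a constant. Since $\nabla^2f_i\preceq\M_i$ on $\B_i$,
\begin{align}\label{eq:major}
\Phi(K)\le m_n(K)+\xi\qquad\text{for all }K\in\B .
\end{align}
By convexity, $m_n\le m_n(K_n)\le\Phi(K_n)+\xi$ on the segment from $K_n$ to $K_{n+1}$. If $K_{n+1}\notin\B$, this segment contains a boundary point $K$ of $\B$. There \eqref{eq:major} gives $\Phi(K)\le\Phi(K_n)+2\xi$, which contradicts \eqref{eq:barrier}. So $K_{n+1}\in\B$.

\medskip\noindent\textbf{Contraction.} Let $X=K_\star-K_n$. Since $\theta\M_i\preceq\frac34\G_i$, Lemma \ref{lem:convex} gives
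\begin{align*}
f_i(K_n)+\theta\langle\nabla f_i(K_n),X\rangle+\tfrac{\theta^2}2\langle X,\M_i[X]\rangle
&\le f_i(K_n)+\theta\big(\langle\nabla f_i(K_n),X\rangle+\tfrac38\|X\|_i^2\big)\\
&\le(1-\theta)f_i(K_n)+\theta f_i(K_\star).
\end{align*}
Applying $\agg$ and \eqref{eq:major},
\[
\Phi(K_{n+1})\le m_n(K_{n+1})+\xi\le m_n(K_n+\theta X)+\xi\le(1-\theta)\Phi(K_n)+\theta\Phi_\star+2\xi .
\]
This closes the induction. Since $f_i\le g_i<\infty$ on $\B$, Theorem \ref{thm:stab} follows as well.

\medskip\noindent\textbf{Initialization.} We show that the gain in \eqref{eq:init} satisfies
\begin{align}\label{eq:warm}
\max_ig_i(K_0)\le\frac{\beta s}{5000}\quad\text{if}\quad 4\G_i\preceq\M_i\preceq5\G_i\ \text{ and }\ g_i(\tilde K_i)\le\frac{\beta s}{10^7}\ \text{ for all } i.
\end{align}
Put $\omega=\sqrt{\beta s}$. Lemma \ref{lem:gap} gives $\|\tilde K_i-K_i^\star\|_i\le0.00034\,\omega$ and $\|K^\circ-K_i^\star\|_i\le0.01061\,\omega$. Comparing $K_0$ with $K^\circ$ in \eqref{eq:init},
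\[
\|K_0-\tilde K_i\|_i\le\tfrac{\sqrt5}2\max_j\|K^\circ-\tilde K_j\|_j\le0.0123\,\omega .
\]
Thus $\|K_0-K_i^\star\|_i\le0.0127\,\omega$. It follows that $K_0\in\B$ and $g_i(K_0)\le1.11(0.0127)^2\beta s<\beta s/5000$.

Algorithm \ref{alg:mb} satisfies the hypotheses of \eqref{eq:warm}. By the chain rule its data are exact, so $\xi=0$, and $\kappa=4$ gives $\theta=3/16$. This completes the proof of Theorem \ref{thm:mb}.\qed

\subsection{Proof of Theorem \ref{thm:mf}}\label{app:mf}

\noindent\textbf{Estimation errors.} The compact set $\mathcal S_i=\{g_i\le\Delta_0\}$ has a compact neighborhood of stabilizing gains, on which the derivatives of $J^{(i)}$ up to order four are bounded. By Taylor's theorem, for small $r$, uniformly over $K$ in a slightly smaller neighborhood and over $X$ in a bounded set,
\begin{align}\label{eq:fd}
\widehat\nabla J^{(i)}(K)=\nabla J^{(i)}(K)+O(r^2),\qquad
\widehat\nabla^2J^{(i)}(K)[X]=\nabla^2J^{(i)}(K)[X]+O(r).
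\end{align}
These estimates include the oracle errors, and their constants do not depend on $\epsilon'$. Below we impose finitely many conditions of the form $r\le\mathrm{const}$ or $r\le\mathrm{const}\cdot\epsilon'$. They determine $c_0$. All queries will lie within $O(r)$ of $\mathcal S_i$, so they are stabilizing.

\medskip\noindent\textbf{Line \ref{l:pg}.} Take $r$ so small that the gradient error $e$ satisfies $\|e\|_F^2/\lambda\le s/(2\cdot10^7)$ on $\mathcal S_i$. Suppose $g_i(K)<\Delta_0$. For $0\le\alpha\le1/\bar L$, as long as the step stays in $\mathcal S_i$, smoothness and \eqref{eq:facts} give
\[
g_i\big(K-\alpha\widehat\nabla J^{(i)}(K)\big)
\le g_i(K)-\tfrac\alpha2\|\nabla J^{(i)}(K)\|_F^2+\tfrac\alpha2\|e\|_F^2
\le\Big(1-\frac{\alpha\lambda}2\Big)g_i(K)+\frac{\alpha\lambda}2\cdot\frac s{2\cdot10^7}.
\]
Since $\lambda\le4\mu q_u\le2\bar L$, the right side is a convex combination of numbers below $\Delta_0$. The step therefore never reaches the boundary of $\mathcal S_i$. After $N_0$ steps, $g_i(K)\le s/10^7$.

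\medskip\noindent\textbf{Line \ref{l:hess}.} At this gain, $\tau\le7\cdot10^{-4}$ in the notation of Appendix \ref{app:geometry}, so $\psi''\le0.01$. Thus $1.99\G_i\preceq\nabla^2J^{(i)}(K)\preceq2.01\G_i$. For small $r$, the estimated Hessian has error at most $0.2\mu q_u$ in operator norm. Its symmetric part then lies between $1.79\G_i$ and $2.21\G_i$, and hence $4\G_i\preceq\M_i\preceq5\G_i$. From now on $\theta=3/20$, so $(1-\theta)^N\le\epsilon'/s$.

\medskip\noindent\textbf{Line \ref{l:refine}.} These steps are the update \eqref{eq:update} for the single task $i$ with $\eta_l=0$, for which case (a) holds with $\sigma_\star=0$. That update does not depend on $v_i$, so we may regard $v_i$ as exact. By \eqref{eq:fd} and the boundedness of $\B_i$, the data are $(\epsilon'/2000)$-accurate when $c_0$ is small. Theorem \ref{thm:stab} and \eqref{eq:rate} show that the steps stay in $\B_i\subseteq\mathcal S_i$ and that
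\[
g_i(\tilde K_i)\le\frac{\epsilon'}{10^7}+\frac{\epsilon'}{150}\le\frac{\epsilon'}{100}\le\frac{\beta s}{10^7}.
\]
So \eqref{eq:warm} applies to $K_0$.

\medskip\noindent\textbf{The main loop.} Let $K_n\in\B$. By Lemmas \ref{lem:gap} and \ref{lem:convex}, $K_n$ and its exact adapted gain lie in $\mathcal S_i$. By \eqref{eq:fd}, $\bar K_i$ is within $O(r^2)$ of that adapted gain and $X_i$ is bounded. It follows that
\[
v_i=f_i(K_n)-g_i(\tilde K_i)+O(r^2),\qquad D_i=\nabla f_i(K_n)+O(r).
\]
For small $c_0$ the data are therefore $\xi$-accurate with $\xi=\epsilon'/30$, and $4\xi/\theta\le\epsilon'\le\beta s/10^5$. Theorem \ref{thm:stab} gives stability, and \eqref{eq:rate} gives
\[
\Phi(K_N)-\Phi_\star\le\frac{\epsilon'}{5000}+\frac{4\epsilon'}9\le\epsilon'.
\]
In case (a), this and $\Phi_\star\le\sigma_\star$ give \eqref{eq:main}. The bound before adaptation follows from $g_i\le2f_i$ on $\B$.

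Lines \ref{l:pg}, \ref{l:hess} and \ref{l:refine} use $2dN_0$, $4d^2$ and $2dN+1$ queries. Each outer iteration uses $8d+1$ queries per task. The total is at most $2dN_0+4d^2+12dN$.\qed

\subsection{Proofs of Corollaries \ref{cor:mean} and \ref{cor:unseen}}\label{app:cor}

\noindent\textbf{Corollary \ref{cor:mean}.} For $\eta\le1/(2L)$ we have $4\G_i\preceq I/\eta\preceq\G_i/(\eta\mu q_u)$, so the first claim is a case of Theorem \ref{thm:mb}. For the second, some training task has $f_j(K)\le\Phi(K)\le\sigma_\star+\epsilon'$. Hence $g_j(K)\le50h^2J_\star+2\epsilon'\le s/100$. Lemma \ref{lem:transfer} gives $g_i(K)\le2.42\,g_j(K)+50h^2J_\star$, which implies \eqref{eq:param}.\qed

\medskip\noindent\textbf{Corollary \ref{cor:unseen}.} Almost surely, every nonempty set $S\subseteq[M+1]$ of tasks satisfies case (a). Let $K_S$ be the unique minimizer of $\max_{i\in S}f_i$ on $\bigcap_{i\in S}\B_i$, and let $\Phi_S$ be its value. Take $S=[M+1]$. The convex sets $\{K\in\B_i:f_i(K)<\Phi_S\}\subseteq\mathbb R^d$ have empty intersection. By Helly's theorem, so does a subfamily of at most $d+1$ of them.

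For any index $i$ outside this subfamily, $\Phi_{S\setminus\{i\}}=\Phi_S$, and uniqueness gives $K_{S\setminus\{i\}}=K_S$. Thus at most $d+1$ indices change the pair $(K_S,\Phi_S)$ when they are removed. By exchangeability, $M+1$ is such an index with probability at most $(d+1)/(M+1)$. Otherwise $K_\star=K_S\in\B_{M+1}$ and $f_{M+1}(K_\star)\le\Phi_S=\Phi_\star$.\qed

\subsection{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\noindent\textbf{Part (i).} Lemma \ref{lem:gap}(ii) with $\gamma\le1/25$ gives $\|K^\circ-K_i^\star\|_i\le1.69\sqrt{\sigma_\star}$ for all $i$. The gain $K_0$ minimizes the largest of these distances, so it obeys the same bound. Lemma \ref{lem:gap}(i) then gives $g_i(K_0)\le\big(1.69/(1-0.676)\big)^2\sigma_\star\le28\sigma_\star$.

\medskip\noindent\textbf{Part (ii): the construction.} We reduce from one-in-three satisfiability without negations, which is NP-complete \citep[Problem LO4]{garey1979}. An instance is a list of triples from $[n]$. It asks for $\chi\in\{\pm1\}^n$ with exactly one $+1$ in each triple, that is, $\chi_a+\chi_b+\chi_c+1=0$.

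Take $n_x=2$ and $n_u=2(n+1)$, and view $K$ as a stack of $2\times2$ blocks $Z_0,\dots,Z_n$. All tasks have $Q=\Sigma_0=I$ and $R=I/(18(n+1))$. Any expression $A+\sum_vC_vZ_v$ is the closed-loop matrix of the task with $B=-[C_0\ \cdots\ C_n]$. Let $E=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ and $\nu=20(\Gamma+1)$. We use the tasks with closed-loop matrices
\begin{enumerate}
\item[(1)] $3EZ_v$ and $3E^\top Z_v$, for $v\in[n]$;
\item[(2)] $2\big(E-E^\top+\operatorname{diag}(1,-1)Z_v\big)$, for $v\in[n]$;
\item[(3)] $4(Z_a+Z_b+Z_c+Z_0)$, for each triple $\{a,b,c\}$;
\item[(4)] $\nu E(Z_0-I)$ and $\nu E^\top(Z_0-I)$.
\end{enumerate}
If $Z_v=\pm I$, the matrices in (1) and (2) are nilpotent, with squared Frobenius norms $9$ and $16$. The gain with $Z_0=-3I$ and $Z_v=I$ for $v\in[n]$ makes all closed-loop matrices nilpotent. This is the common stabilizing gain supplied with the instance.

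\medskip\noindent\textbf{Satisfiable instances.} Given a solution $\chi$, take $Z_0=I$ and $Z_v=\chi_vI$. The matrices in (3) and (4) vanish. Every closed-loop matrix $F$ then has $F^2=0$ and $\|F\|_F^2\le16$, so $\Tr\Sigma_K\le18$. Since $K^\top RK=I/18$, every cost is at most $19$. Every optimal cost is at least $\Tr(Q\Sigma_0)=2$, and hence $\sigma_\star\le17$.

\medskip\noindent\textbf{Unsatisfiable instances.} Let $K$ stabilize all tasks and put $t_v=\frac12\Tr Z_v$. A stable $2\times2$ matrix has $|\Tr|<2$ and $|\det|<1$. Fix $v\in[n]$ and let $z_{kl}$ be the entries of $Z_v$. The matrices in (1) have the eigenvalues $3z_{21}$ and $3z_{12}$, so $|z_{12}|,|z_{21}|<1/3$. From (2),
\[
|z_{11}-z_{22}|<1,\qquad\big|z_{11}z_{22}-(1+z_{12})(1+z_{21})\big|<\tfrac14 .
\]
Since $t_v^2=z_{11}z_{22}+\frac14(z_{11}-z_{22})^2$, we get $\frac7{36}<t_v^2<\frac{41}{18}$, and so $0.44<|t_v|<1.51$. From (3), $|t_a+t_b+t_c+t_0|<1/4$ for each triple.

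Suppose that $|t_0-1|\le1/20$. Then $-1.3<t_a+t_b+t_c<-0.7$ for each triple. Three negative terms would give a sum below $-1.32$, and two or more positive terms would give a sum above $-0.63$. So the signs of the $t_v$ would solve the instance, which is impossible.

Hence a diagonal entry of $Z_0-I$ exceeds $1/20$ in absolute value. One of the matrices $F$ in (4) then has $\|F\|_F>\Gamma+1$, and the cost of that task is at least $2+\|F\|_F^2$. Its optimal cost is at most $3$, as the gain with $Z_0=I$ and all other blocks zero shows. Its gap therefore exceeds $\Gamma$, and so $\sigma_\star>\Gamma$.

If one requires $n_x\ge n_u$, as \citet{toso2024} do, append $k$ states whose rows and columns in $A$ and rows in $B$ are zero. The closed-loop matrices become block triangular with diagonal blocks $F$ and $0$. Extend each gain constructed above by zero columns. Every upper and lower bound on a cost then increases by $k$, and the bounds on the gaps are unchanged.\qed

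\end{document}
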